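# On the evaluation complexity of nonconvex optimization on a fixed box with a single nonlinear constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming bounded iterates, Cartis, Gould, and Toint (2015) find a scaled KKT point, or an infeasible critical point of the constraint violation, in $O(\epsilon_P^{-1/2}\epsilon_D^{-3/2})$ second-order evaluations, where $\epsilon_P$ and $\epsilon_D$ are the primal and dual tolerances. On a fixed box without nonlinear constraints, the exponent $3/2$ can be lowered. We prove that one nonlinear constraint removes this saving entirely. For every $p\ge1$ and $\omega\in(0,1]$ there is a large dimension $n$, independent of the tolerances, in which every randomized $p$th-order method needs $\Omega(\epsilon_D^{-(p+1)/p})$ evaluations when $\epsilon_P\le\epsilon_D^{\omega}$. The hard problems are posed on $[0,1]^n$ and have one equality constraint and $p+1$ bounded derivatives. The bound is attained if also $\epsilon_P\ge\epsilon_D^{(p+1)/p}$. For $p=2$ and the choice $\epsilon_D=\epsilon_P^{2/3}$ of the 2015 paper, the optimal order is therefore $\epsilon_P^{-1}$.

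**Key words.** evaluation complexity, lower bounds, constrained nonlinear optimization, scaled KKT conditions, randomized algorithms

**AMS subject classifications.** 68Q25, 90C60, 90C30, 90C26

## 1. Introduction

We consider the problem
$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\mathcal F,\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $\mathcal F$ is convex. The criticality of a function $\phi$ at $x\in\mathcal F$ is measured by
$$\chi_\phi(x)=\max\{-\langle\nabla\phi(x),s\rangle: x+s\in\mathcal F,\ \|s\|\le1\}.$$
We call $x\in\mathcal F$ an *$(\epsilon_P,\epsilon_D)$-solution* if either
$$\|c(x)\|\le\epsilon_P\quad\text{and}\quad\chi_{f+\langle y,c\rangle}(x)\le\epsilon_D\|(y,1)\|\ \text{ for some }y\in\mathbb R^m,\tag{1.2}$$
or
$$\|c(x)\|>\epsilon_P\quad\text{and}\quad\chi_{\|c\|}(x)\le\epsilon_D.\tag{1.3}$$
Up to a fixed factor in the primal threshold, this is the outcome guaranteed by Cartis, Gould, and Toint (2015, Lemmas 3.3 and 3.4). Their second-order method takes $O(\epsilon_P^{-1/2}\epsilon_D^{-3/2})$ evaluations; see Cartis, Gould, and Toint (2017) for higher orders. For $\epsilon_D=\epsilon_P^{2/3}$ the bound is $O(\epsilon_P^{-3/2})$, with the same exponent as the unconstrained bound of Nesterov and Polyak (2006). They conclude that nonlinear constraints leave the order of complexity unchanged.

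That analysis assumes that the iterates lie in a bounded set (their AS5 and AS11). The standard examples for the exponent $3/2$, due to Cartis, Gould, and Toint (2010) and Carmon et al. (2020), need domains that grow as the tolerance decreases. The second also needs a growing dimension.

The distinction matters. Vavasis (1993) showed that a preliminary grid search lowers the exponent of first-order methods on a fixed box. For second-order methods on $[0,1]^n$, with criticality measured by distance to the normal cone, Sun and Bao (2027a, 2027b) determined the optimal exponents. These are $3(n-1)/(2n+4)$ for deterministic methods when $n\ge3$, and $3n/(2n+12)$ for randomized methods when $n\ge5$. Both are below $3/2$. It is therefore natural to ask whether boundedness also yields a better exponent for (1.1).

We show that it does not. On a cube of sufficiently large fixed dimension, the optimal complexities for $p=2$ and $\epsilon_D^{3/2}\le\epsilon_P\le\epsilon_D$ satisfy the following bounds.

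| Problem on $[0,1]^n$ | Evaluations |
|---|---|
| No nonlinear constraints, or nonlinear least-squares | $O(\epsilon_D^{-3n/(2n+6)})$ |
| Uniformly regular nonlinear constraints | $O(\epsilon_D^{-3n/(2n+6)})$ |
| One or more general nonlinear constraints | $\Theta(\epsilon_D^{-3/2})$ |

In this range the factor $\epsilon_P^{-1/2}$ can be removed, and no further improvement in order is possible. Moreover, on a given bounded set, a nonlinear constraint can raise the optimal exponent.

Our contribution is the lower bound in the last row, which we prove for every order $p$. The constraint is a single inequality written with a slack variable. The bound holds even if a feasible point is supplied and outcome (1.3) is impossible.

Two other recent results are related. Sun and Bao (2027b) report a bound of Zhou, Liu, and Suzuki of order $\epsilon^{-2}$ for $p=1$ in fixed dimension, on the whole space. Hamaguchi, Marumo, and Takeda (2026) show, in growing dimension, that convex constraints obstruct deterministic first-order acceleration and can require many projections. Here both the domain and the dimension are fixed, and all computation other than evaluation is free.

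Our construction builds on several earlier ideas. Hiding a path in a sloping background goes back to Vavasis (1993). Sun and Bao (2027b) nest tubes recursively, and Xia and Yuan (2026) amplify a lower bound through chains of independent inner blocks. We first build a recursion of this kind that loses only a constant factor over all its levels. Its outermost level is too rough to be an admissible objective. We then move that level into the constraint. A function with an interval of critical values, as discovered by Whitney (1935), keeps the multiplier bounded where the scaling in (1.2) would otherwise make the problem easy.

Section 2 gives the upper bounds, section 3 the recursion, and section 4 the lower bound. Section 5 concludes.

## 2. Upper bounds

Fix $p\ge1$ and put $q=p+1$. We make the following assumption.

**AS1.** $\mathcal F=[0,1]^n$, the functions $f$ and $c$ are of class $C^q$, and $\|\nabla^kf\|\le1$ and $\|\nabla^kc\|\le1$ on $\mathcal F$ for $0\le k\le q$.

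Norms are Euclidean or induced by the Euclidean norm. An *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point. The letter $C$ denotes constants independent of the tolerances.

The arguments of this section are routine. They combine composite regularization (see Cartis, Gould, and Toint (2020)), inner approximation of the constraint (see Auslender, Shefi, and Teboulle (2010)), and the grid search of Vavasis (1993).

Let $\hat f(s)$ and $\hat c(s)$ be the Taylor polynomials of degree $p$ at $x\in\mathcal F$. For $x+s\in\mathcal F$, their errors are at most $\|s\|^q$, and the errors of their first derivatives are at most $\|s\|^p$.

**Lemma 2.1.** *Suppose that AS1 holds. Let $\lambda\in[0,1]$ and $\Psi=\lambda f+\|c\|$, and let $x^+=x+s$ minimize $\lambda\hat f(s)+\|\hat c(s)\|+3\|s\|^q$ over $\mathcal F$. Then $\Psi(x^+)\le\Psi(x)-\|s\|^q$, and $\chi_{\lambda f+\langle\bar y,c\rangle}(x^+)\le C\|s\|^p$ for some $\bar y$. If $c(x^+)\ne0$, then*
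$$\chi_{\|c\|}(x^+)\le\lambda+C\|s\|^p+2\|s\|^q/\|c(x^+)\|.\tag{2.1}$$

*Proof.* Comparison with $s=0$ gives the decrease. Optimality gives a subgradient $\bar y$ of the norm at $\hat c(s)$ such that $-\nabla_s(\lambda\hat f+\langle\bar y,\hat c\rangle+3\|s\|^q)$ is normal to $\mathcal F$ at $x^+$. The second claim follows because $\chi$ is 1-Lipschitz in the gradient.

If $\|c(x^+)\|\le\|s\|^q$, then (2.1) follows from $\chi_{\|c\|}\le1$. Otherwise $\bar y=\hat c(s)/\|\hat c(s)\|$, which is within $2\|s\|^q/\|c(x^+)\|$ of $c(x^+)/\|c(x^+)\|$. ∎

**Theorem 2.2.** *Suppose that AS1 holds, $\epsilon_D\in(0,1)$, and $\epsilon_P\ge\epsilon_D^{q/p}$.*

*(a) A deterministic method finds an $(\epsilon_P,\epsilon_D)$-solution in $O(\epsilon_D^{-q/p})$ evaluations, with a constant depending only on $p$.*

*(b) For fixed $n>pq$, a deterministic method finds a point of $\mathcal F$ with $\|c\|\le\epsilon_P$ or $\chi_{\|c\|}\le\epsilon_D$ in*
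$$O\big(\epsilon_D^{-\frac qp\cdot\frac n{n+q}}\big)\tag{2.2}$$
*evaluations. The same bound holds for finding an $(\epsilon_P,\epsilon_D)$-solution if $m=0$, or if $\chi_{\|c\|}\ge\gamma$ at all points of $\mathcal F$ with $c\neq0$, for a known constant $\gamma\in(0,1]$.*

*Proof.* (a) Iterate Lemma 2.1 with $\lambda=0$ until $\|c\|\le\epsilon_P$ or (1.3) holds. By (2.1), every step but the last reduces $\|c\|$ by at least $C^{-1}\min[\epsilon_D^{q/p},\epsilon_D\|c(x^+)\|]$. If $D\le1$ is the initial value of $\|c\|-\min_{\mathcal F}\|c\|$, the number of steps is
$$O\big(D\epsilon_D^{-q/p}+\epsilon_D^{-1}\log(2/\epsilon_D)\big).\tag{2.3}$$

Once $\|c\|\le\epsilon_P$, repeatedly minimize $\hat f(s)+2\|s\|^q$ subject to $x+s\in\mathcal F$ and $\|\hat c(s)\|+\|s\|^q\le\epsilon_P$. Each step preserves $\|c\|\le\epsilon_P$ and reduces $f$ by at least $\|s\|^q$.

If $\|s\|^q<\epsilon_P$, the model constraint is either inactive or differentiable at $s$. The Fritz John conditions then give $(\bar y,\lambda_0)\ne0$, with $\lambda_0\ge0$, such that
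$$\chi_{\lambda_0f+\langle\bar y,c\rangle}(x+s)\le C\|s\|^p\|(\bar y,\lambda_0)\|.$$
If also $C\|s\|^p<\epsilon_D$, increasing $\lambda_0$ slightly and dividing by it gives (1.2). Such a short step occurs within $O(\epsilon_D^{-q/p})$ iterations.

(b) Divide $\mathcal F$ into $k^n$ equal cubes and evaluate at their centers. The Taylor models determine $\Psi$ to within $O(k^{-q})$, and so yield a point with $\Psi-\min_{\mathcal F}\Psi=O(k^{-q})$. With $k=\lceil\epsilon_D^{-q/(p(n+q))}\rceil$ and $\lambda=0$, (2.3) gives the first claim.

For the second claim take $\lambda=\gamma/2$, with $\gamma=1$ if $m=0$. After the grid search, iterate Lemma 2.1 until $\|s\|^q$ is below a small constant multiple of $\epsilon_D^{q/p}$. Then (2.1) excludes $\|c(x^+)\|>\epsilon_P$, and (1.2) holds with $y=\bar y/\lambda$. ∎

## 3. A recursive family of functions

### 3.1. Construction

We construct random functions, called *blocks*, which are to be maximized.

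Let $\sigma(s)$ equal $0$ for $s\le0$, equal $1$ for $s\ge1$, and equal $(1+e^{1/s-1/(1-s)})^{-1}$ in between. This function is smooth, and
$$\frac{d\sigma}{ds}\ge8\sigma(1-\sigma).\tag{3.1}$$
Put
$$\psi(u)=\sigma(2-\|u\|),\qquad\zeta(s)=\big[1+(|s|-1)\sigma(|s|-1)\big]^{-1}.$$
Thus $\zeta$ is nonincreasing in $|s|$, equals $1$ for $|s|\le1$, and equals $1/|s|$ for $|s|\ge2$.

We fix parameters in the following order: a small $\eta>0$ depending on $p$ and $\omega$, a number $\vartheta>0$ small compared with $\eta/q$, the dimension $d=\lceil20q/\vartheta\rceil$, and a large integer $T_0$. Set $\beta=1/q+\eta$, $K_0=0$, and
$$K_j=\lceil T_{j-1}^\vartheta\rceil,\quad T_j=K_jT_{j-1}\quad(j\ge1),\qquad\ell_j=T_j^\beta,\quad\nu_j=T_j^{1-2\vartheta}\quad(j\ge0).$$
Then $\sum_jT_j^{-\vartheta}$ is as small as we wish, and
$$K_j\le T_j^\vartheta,\qquad T_{j+q+1}\le T_j^{1+\eta/2},\qquad L_j:=8(K_j+1)\ell_j\le\ell_{j+q}.\tag{3.2}$$
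The last inequality follows from $\ell_{j+q}/\ell_j\ge K_{j+1}^{1+q\eta}$.

For $j\ge1$, let $\mathcal Z_j\ni0$ be a maximal $9\ell_j$-separated subset of the ball of radius $\ell_j^2/(8\ell_{j-1})$ about $0$ in $\mathbb R^d$. This radius is at most $\ell_{j+1}/8$. Comparing volumes gives
$$|\mathcal Z_j|\ge(K_j^\beta/72)^d\ge T_j^5.\tag{3.3}$$

A *block of level $j$* is a function $G(t_1,\dots,t_q,u)$ on $\mathbb R^q\times\mathbb R^d$. We drop the subscript $j$, and **primes denote quantities of level $j-1$**.

Put $z_0=0$, and draw distinct nonzero *keys* $z_1,\dots,z_K$ uniformly from $\mathcal Z_j$. Independently, draw $K$ independent blocks of level $j-1$, called the *children*. For $0\le i<K$, let $G_i$ be child $i$ evaluated at
$$(t_2,\dots,t_q,\ t_1-8i\ell,\ u-z_i),\tag{3.4}$$
and let $e_i$ be $z_i$ plus the last key of that child. Put $G_K=0$. The rotation of coordinates in (3.4) is what keeps the dimension fixed. Write
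$$\tau=t_1/\ell,\qquad\theta_i=\tau-8i,\qquad t'=t_2,\qquad\theta'=t'/\ell'-8K'.$$

Tube $i$ leads from the exit $e_{i-1}$ of the preceding child to the key $z_i$. For $1\le i\le K$, put
$$\mu_i=\sigma(\theta_i+5),\qquad\gamma_i=(1-\mu_i)e_{i-1}+\mu_iz_i,\qquad r_i=(1-\mu_i)\ell'+\mu_i\ell,$$
$$g_i=\sigma\big(\tfrac4\pi\arctan(\theta'+3)+3\mu_i\big),\qquad S_i=\sigma(\theta_i+11)\,\sigma(3-\theta_i)\,g_i\,\psi\Big(\frac{u-\gamma_i}{r_i}\Big).$$
Put $S_0=\sigma(3-\tau)\psi(u/\ell)$. Note that $g_i=1$ if $\theta'\ge-2$ or $\mu_i=1$, while $g_i=0$ if $\theta'\le-3$ and $\mu_i=0$. All tubes lie in the region $\|u\|<\ell_{j+1}/2$.

Define height bounds by $H_{-1}=0$ and $H=K\Delta+3\nu$, where $\Delta=H'+2\nu$. The background and the height of tube $i$ are
$$B=\frac\nu2\Big[\zeta(\tau+8)+\sigma(-4-\tau)\,\zeta(2\|u\|/\ell)\Big],\qquad\Phi_i=i\Delta+\nu\big(2+\zeta(\theta_i)\big)+\sigma(\theta_i+4)G_i.$$
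Finally, set
$$R_{-1}=B,\qquad R_i=(1-S_i)R_{i-1}+S_i\Phi_i,\qquad G=R_K.\tag{3.5}$$
By induction, $0\le G\le H$ and $\Phi_i\ge R_{i-1}+\nu$. Hence $G$ is nondecreasing in each of $B$, $S_i$ and $G_i$.

The *chambers* and the *exit* of the block are
$$\Omega_i=\{|\theta_i|<2,\ \|u-z_i\|<\ell\}\setminus\operatorname{supp}S_{i+1}\quad(i<K),\qquad\mathcal E=\{\theta_K\ge-2,\ \|u-z_K\|\le2\ell\}.$$
On $\Omega_i$, the argument of child $i$ lies outside that child's exit, and
$$G=i\Delta+2\nu+\nu\zeta(\theta_i)+G_i.\tag{3.6}$$

A *top block* is defined by the same formulas, with children of some level $J$, with $\ell=\ell_{J+1}$, and with keys from $\mathcal Z_{J+1}$. There are two differences:

- The parameters $K\le T_J$, $\nu>0$ and $T\ge H$ are free.
- The variable $\tau$ is an additional independent coordinate. Child $i$ is evaluated at $(t_1,\dots,t_q,u-z_i)$, and $t'=t_1$.

### 3.2. Bounds on the derivatives

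We use the Landau–Kolmogorov inequality: if $|\phi|\le T$ and $\|\nabla^q\phi\|\le1$ on the whole space, then $\|\nabla^k\phi\|\le CT^{1-k/q}$ for $0\le k\le q$. Put $L_j=0$ for $j<0$.

**Lemma 3.1.** *A block of level $j$ satisfies $H\le T$ and $\|\nabla^qG\|\le1$. Moreover,*
$$t_k\,\partial_{t_k}G\le0\quad\text{whenever }|t_k|\ge L_{j+1-k},\qquad1\le k\le q.\tag{3.7}$$

*Proof.* We have $H_0=3\nu_0$ and $H_j/T_j\le H_{j-1}/T_{j-1}+5T_j^{-\vartheta}$. This gives $H\le T$.

For the derivative bound, write $G=G^\circ+\sum_{i<K}w_iG_i$, where $G^\circ$ is obtained by replacing each $G_i$ by zero. The weights
$$w_i=(1-S_{i+1})S_i\,\sigma(\theta_i+4)\in[0,1]$$
have disjoint supports. The $k$th derivatives of $w_i$ and $G^\circ/T$ are at most $C\hat\ell^{-k}$, where $\hat\ell=\ell'^2/\ell$, or $\hat\ell=\ell$ at level $0$. We have $\hat\ell\ge T^{1/q+\eta/2}$. Leibniz's rule and the inductive hypothesis therefore give
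$$\sup\|\nabla^qG\|\le\max_i\sup\|\nabla^qG_i\|+C\sum_{k<q}\hat\ell^{\,k-q}T^{1-k/q}\le\max_i\sup\|\nabla^qG_i\|+CT^{-\eta/2}.$$
The increments sum to at most $1$ over all levels.

Consider (3.7) for $k=1$. If $\tau\ge8K+8$, then $G=B$ is nonincreasing in $\tau$. If $\tau\le-8$, then $G$ is a convex combination of $B$ and $\nu(2+\zeta(\tau))$ with weights independent of $\tau$, and both functions are nondecreasing in $\tau$.

For $k\ge2$, use induction and the monotonicity of $G$ in $G_i$ and $S_i$. The only additional dependence is that of $g_i$ on $t_2$. It is nondecreasing, and constant for $t_2\ge L_{j-1}$. ∎

By (3.2), (3.4) and (3.7),
$$\theta_i\,\partial_\tau G_i\le0\quad\text{whenever }|\theta_i|\ge1.\tag{3.8}$$
For a top block this holds trivially. We now exclude small gradients outside the chambers and the exit.

**Lemma 3.2.** *There is an absolute constant $\kappa_0$ with the following property. Consider a block of any level, or a top block, at a point outside its chambers and exit. Let $P$ be sufficiently large and at least as large as each of*
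$$K,\quad K',\quad\ell/\ell',\quad T/\nu,\quad T/\nu',\quad|\tau|,\quad|t'|/\ell,\quad\|u\|/\ell,$$
*omitting primed quantities at level $0$. Then*
$$\Gamma:=T^{-1}\big\|(\partial_\tau G,\ \ell\,\partial_{t'}G,\ \ell\,\nabla_uG)\big\|\ge P^{-\kappa_0}.$$

*Proof.* Rescale so that $\ell=T=1$, and suppose that $\Gamma\le1$. Gradients in this proof are taken in $(\tau,t',u)$.

Call a quantity *negligible*, written $\approx0$, if its magnitude is at most $P^C\Gamma^{1/C}$ for an absolute constant $C$. Call it *significant* if its magnitude is at least $P^{-C}$. A negligible product has a negligible factor. We distinguish finitely many cases, and in each we find a significant quantity that is also negligible. This implies the lemma.

The functions $S_i$ and their factors take values in $[0,1]$ and have Hessians bounded by $P^C$. Any such function $S$ satisfies $\|\nabla S\|^2\le2P^C\min[S,1-S]$. Thus $S\approx0$ or $S\approx1$ implies $\nabla S\approx0$. We also use three consequences of the definitions.

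1. The background $B$ is nonincreasing in $\|u\|$, and is independent of $u$ for $\tau\ge-4$. The derivative $\partial_\tau B$ is negative and significant for $\tau\ge-6$. The gradient $\nabla B$ is significant whenever $\|u\|\ge1$.
2. If $i<K$ and $\|u-z_i\|\ge1$, then $G_i$ is the child's background. It is nonincreasing in $\|u-z_i\|$, and $\nabla_{t',u}G_i$ is significant.
3. If $i<K$ and $\theta'\ge-3$, then, with $\hat\psi=\psi((u-e_i)/\ell')$,
$$G_i=B'+\sigma(3-\theta')\,\hat\psi\,(\Phi'-B').\tag{3.9}$$
Here $B'$ and $\Phi'\ge B'+\nu'$ depend only on $t'$. The derivative of $B'$ is significant. That of $\Phi'$ is positive and significant for $\theta'\le-2$.

Choose $i$ with $\theta:=\theta_i\in(-5,3]$, taking $i=0$ or $i=K$ if $\tau$ lies below or above all these intervals. Near the point,
$$G=(1-S_{i+1})R_i+S_{i+1}\Phi_{i+1},\qquad R_i=B+S_i(\Phi_i-B),$$
where $S_{K+1}=0$. By (3.8),
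$$\partial_\tau\Phi_i\ge\nu/\theta^2\quad\text{if }\theta\le-2,\tag{3.10}$$
$$\partial_\tau R_i\le(1-S_i)\partial_\tau B-S_i\nu/\theta^2\le-P^{-C}\quad\text{if }\theta\ge2.\tag{3.11}$$

*Case 1: the point is in $\operatorname{supp}S_{i+1}$.* Then $\theta\ge-3$, $\theta'\ge-3$ and $\|u-z_i\|<1$. For $\theta\le3$ the function $\Phi_{i+1}$ depends only on $\tau$, and here $\partial_\tau\Phi_{i+1}\ge\nu/121$.

If $\theta\le-2$, then $S_i=1$ and $\partial_\tau S_{i+1}\ge0$, so $\partial_\tau G$ is significant by (3.10). We may therefore suppose that $\theta>-2$. Then $S_{i+1}=g\hat\psi$, where $g=g_{i+1}$.

By (3.9), $G$ depends on $u$ only through $\hat\psi$, and $\partial G/\partial\hat\psi\ge\nu g$. Since $\nabla_uG\approx0$, (3.1) gives $S_{i+1}(1-\hat\psi)\approx0$. Suppose that $\hat\psi\approx1$. If $\theta'\ge-2$, then $g=1$. Otherwise $\partial_{t'}G_i$ is nonnegative up to a negligible error, so $\partial_{t'}G\approx0$ gives $\hat\psi\,\partial_{t'}g\approx0$, and hence $S_{i+1}(1-g)\approx0$. In all cases, $S_{i+1}\approx0$ or $S_{i+1}\approx1$.

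If $S_{i+1}\approx1$, then the significant quantity $\partial_\tau\Phi_{i+1}$ is negligible.

If $S_{i+1}\approx0$, then $\nabla R_i\approx0$. By (3.11) we may suppose that $\theta<2$, so $S_i=1$ and $\nabla_{t',u}G_i\approx0$. If $\theta'\ge-2$, then $\hat\psi=S_{i+1}\approx0$. If $\theta'<-2$, then (3.9) and (3.1) give $\hat\psi\approx0$ or $\hat\psi\approx1$. In each case, $\partial_{t'}G_i$ differs negligibly from one of the two significant derivatives in fact 3.

*Case 2: the point is outside $\operatorname{supp}S_{i+1}$, and $\theta\le-4$.* Now $G=R_i$ locally, and $\Phi_i$ depends only on $\tau$ in this range.

If $i\ge1$, the same is true of $B$, so $\nabla_{t',u}S_i\approx0$. Applying (3.1) to the last two factors of $S_i$ gives $S_i(1-S_i)\approx0$. If $i=0$, the radial derivative of $G$ in $u$ is a sum of two nonpositive terms, and the same conclusion follows.

If $S_i\approx1$, then $\partial_\tau\Phi_i\approx0$, and we use (3.10). If $S_i\approx0$, then $\nabla B\approx0$, and we use fact 1. For $i=0$, note that $\|u\|<1$ would give $S_0=1$.

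*Case 3: the point is outside $\operatorname{supp}S_{i+1}$, and $\theta>-4$.* By (3.11) we may suppose that $\theta<2$, so $S_i=\psi(u-z_i)$.

If $\|u-z_i\|<1$, then $\theta\le-2$, because the point is outside the chambers and exit. Thus $\partial_\tau G$ is significant by (3.10).

If $\|u-z_i\|\ge1$, facts 1 and 2 show that the radial derivative of $G$ about $z_i$ is a sum of nonpositive terms. Hence $S_i\approx0$ or $S_i\approx1$. In the first case $\partial_\tau B\approx0$, and we use fact 1. In the second, $\nabla\Phi_i\approx0$. We then use (3.10) if $\theta\le-2$, and fact 2 if $\theta>-2$ and $i<K$. Finally, if $\theta>-2$ and $i=K$, then $S_K=0$ because the point is outside $\mathcal E$, so the negligible quantity $1-S_K$ equals $1$. ∎

Put $\rho_j=T_j^{\beta+2\eta}$ for $j\ge0$, and $\rho_j=\infty$ for $j<0$.

**Lemma 3.3.** *A block of level $j$ satisfies $\|\nabla G\|\ge1$ at every point outside its exit with $\|u\|\le\rho_j$ and $|t_k|\le\rho_{j+1-k}$ for all $k$.*

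*Proof.* Outside the chambers, Lemma 3.2 applies with $P=T^{2\eta}$. It gives $\|\nabla G\|\ge T^{1-\beta-2\kappa_0\eta}\ge1$, provided that $(2\kappa_0+1)\eta\le1/2$.

In $\Omega_i$, (3.6) and (3.8) give $\|\nabla G\|\ge\|\nabla G_i\|$, because the two contributions to $\partial_{t_1}G$ never have opposite signs. By (3.2), $2\ell_{k+q}\le\rho_k$ for all $k\ge0$. Thus the argument (3.4) satisfies the hypotheses at level $j-1$, and induction applies. ∎

### 3.3. The cost of reaching the exit

We give algorithms more information than derivatives alone. A *query* to a block returns:

- the value and all derivatives of $G$;
- the pair $(i,z_i)$ if $\|u-z_i\|\le4\ell$, which holds for at most one $i$;
- the answer of child $i$ at its argument, if this pair is returned, $i<K$, and $|\theta_i|\le2$.

A query *opens* the block if $\|u-z_K\|\le4\ell$. Let $Q\in\{1,2,\dots,\infty\}$ be the index of the first such query. Put $N=1$ at level $0$ and $N=KN'$ for any other block, so that $N_j=T_j/T_0$.

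**Lemma 3.4.** *For a block of any level, or a top block, every randomized algorithm satisfies $\mathbb P(Q\le N/2)\le1/5$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $M$ be the size of the key set. We prove by induction that
$$\mathbb E\min[Q,N]\ge(1-\xi)N,\qquad\text{where }\xi=\xi'+4K^2N/M,\tag{3.12}$$
and $\xi=0$ at level $0$. At that level the claim is trivial. By (3.3), $\xi\le1/10$ for all blocks when $T_0$ is large. Markov's inequality applied to $N-\min[Q,N]$ then gives the lemma.

*Induced queries.* A query with $-4\le\theta_i<4$ and $i<K$ induces a query to child $i$. The induced query has the usual first $q$ arguments, and its last argument is
$$\frac{u-\mu_{i+1}z_{i+1}}{1-\mu_{i+1}}-z_i.$$
For $\theta_i\le3$ this is simply $u-z_i$. Each query induces at most one query to a child.

For $1\le l\le K$, let $Z_l$ be the set where either $\|u-z_l\|\le4\ell$, or both $\mu_l>0$ and $\|u-\gamma_l\|\le4\mu_l\ell$. Given the children and $z_0,\dots,z_{l-1}$, a fixed point lies in $Z_l$ for at most two values of $z_l$. The conditional probability of this is at most $4/M$.

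Consider a point of $\operatorname{supp}S_l\setminus Z_l$. Since $\|u-\gamma_l\|\le2r_l$, it satisfies
$$\mu_l\ell<(1-\mu_l)\ell'\qquad\text{and}\qquad\|u-\gamma_l\|\le4(1-\mu_l)\ell'.$$
Its induced query therefore opens child $l-1$. Moreover, $\mu_l<\ell'/\ell$ and the bound on the radius of the key set give $\|u-z_{l-1}\|\le4\ell$.

*Truncated runs.* For each $i<K$, run the algorithm for $N$ queries with $G$ replaced by $R_i$, reporting only keys and children of index at most $i$. This run is determined by the children and $z_0,\dots,z_i$.

Let $\mathcal A$ be the event that, for every $i$, run $i$ avoids $\bigcup_{l>i}Z_l$. A union bound gives $\mathbb P(\mathcal A)\ge1-4K^2N/M$.

Let $Q_i$ count the induced queries to child $i$ in run $i$, up to and including the first that opens it. Put $Q_i=\infty$ if none does. Given all keys of the block and all other children, run $i$ can be simulated from the answers to these induced queries. Hence
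$$\mathbb E\min[Q_i,N']\ge(1-\xi')N'.$$

By the description of $\operatorname{supp}S_l$, the true run and run $i$ make the same queries up to and including the first one that lies in $\bigcup_{l>i}Z_l$ or opens child $i$. If $Q\le N$, this happens by query $Q$, which lies in $Z_K$. On $\mathcal A$, the query in question must open child $i$, and so $Q\ge\sum_iQ_i$. Thus, whether or not $Q\le N$,
$$\min[Q,N]\ge\sum_{i<K}\min[Q_i,N']\quad\text{on }\mathcal A.$$
The right-hand side never exceeds $N$. Taking expectations proves (3.12). ∎

## 4. The problem with one nonlinear constraint

### 4.1. Fitting a top block into a box

Let $\Lambda$ be large, and let $J$ be the largest index with $T_J^{\beta+\eta}\le\Lambda$. By (3.2),
$$2\ell_{J+q}\le\Lambda\le T_{J-q}^{\beta+3\eta/2},\qquad2\Lambda\le\rho_{J-q}.\tag{4.1}$$
Take a top block with
$$K=\lfloor\Lambda^q/T_J\rfloor,\qquad\nu=T_JK^{-q},\qquad T=2\Lambda^q.$$
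Then $K\le T_J^{5q\eta/2}\le T_J$ and $H\le T$. Also $N\ge\Lambda^q/(2T_0)$.

Use the variable $v=(\tau/(32K),\,t_1/\Lambda,\dots,t_q/\Lambda,\,u/\Lambda)$, and let $\mathcal V=[-1,1]^{1+q+d}$. We regard the chambers, their union $\Omega$, and the exit $\mathcal E$ as sets of points $v$. Define
$$h(v)=\frac GT,\qquad\tilde h(v)=\frac1T\sum_{i<K}\psi\Big(\frac{u-z_i}\ell\Big)\big(\nu\zeta(\theta_i)+G_i\big).$$

**Lemma 4.1.** *There is $\kappa_1$, depending only on $p$, such that the following hold with $P_*=\Lambda^{\kappa_1\eta}$ for all large $\Lambda$.*

*(a) The functions $h$ and $\tilde h$ take values in $[0,1]$. Their derivatives up to order $q$ are bounded by $P_*$ and by $C$, respectively.*

*(b) On $\Omega_i$, $h-\tilde h$ equals the nonrandom constant $s_i=(i\Delta+2\nu)/T\in[0,1]$.*

*(c) We have $\|\nabla h\|\ge1/P_*$ on $2\mathcal V\setminus(\Omega\cup\mathcal E)$, and $\|\nabla h\|\ge\Lambda^{-p}/2$ on $\mathcal V\cap\Omega$.*

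*(d) If $v\in\mathcal V$ and $\nabla h(v)\ne0$, then $v+\frac12\nabla h(v)/\|\nabla h(v)\|\in\mathcal V$.*

*Proof.* By (4.1) and $T_J\le\Lambda^q$, the numbers $K$, $K'$, $\Lambda/\ell'$, $T/\nu$ and $T/\nu'$ are at most $\Lambda^{C\eta}$, with $C$ depending only on $p$. The decomposition used in Lemma 3.1 then gives the derivative bounds for $h$.

The terms of $\tilde h$ have disjoint supports. As a function of $\Lambda v$, the factor $\nu\zeta(\theta_i)+G_i$ is bounded by $2T_J$ and has a bounded $q$th derivative. Since $\ell^q\ge T_J$, Leibniz's rule and the Landau–Kolmogorov inequality show that its product with $\psi$ also has a bounded $q$th derivative. This proves (a). Part (b) is (3.6), and part (c) follows from Lemmas 3.2 and 3.3.

For (d), it suffices to show that $v_k\partial_{v_k}h\le0$ whenever $|v_k|\ge1/2$. For the first $1+q$ coordinates this follows as in (3.7), using (4.1). For the other coordinates, the point lies outside all tubes, so $G=B$, which is nonincreasing in $\|u\|$. ∎

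We enlarge $\kappa_1$ if necessary so that $P_*\ge\Lambda/\ell'$. The function $h$ is hard to maximize, but its derivatives are not uniformly bounded. The constraint will absorb this defect.

### 4.2. Moving the rough part into the constraint

The next lemma is a standard form of the example of Whitney (1935), using sums of Cantor-type functions as in Grinberg (1985).

**Lemma 4.2.** *Let $b=2q+3$. There is a $C^{q+1}$ function $W:\mathbb R^b\to[0,1]$ such that every $s\in[0,1]$ is its value at a point $a(s)\in[0,1]^b$ where $\nabla W=0$ and $\nabla^2W=0$.*

*Proof.* Let $I$ range over the gaps of the ternary Cantor set, with $|I|=3^{-k(I)}$, and put
$$\varphi(t)=\kappa\sum_I2^{-bk(I)}\,\sigma\big((t-\inf I)/|I|\big).$$
The series converges in $C^{q+1}$, because $2\cdot3^{q+1}<2^b$. Its derivatives of orders $1,\dots,q+1$ vanish on the Cantor set. Summing over the gaps to the left of a Cantor point shows that, for a suitable constant $\kappa$,
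$$\varphi\Big(\sum_{k\ge1}2\varepsilon_k3^{-k}\Big)=\sum_{k\ge1}\varepsilon_k2^{-bk}\qquad(\varepsilon_k\in\{0,1\}).$$
Take $W(t_0,\dots,t_{b-1})=\sum_l2^l\varphi(t_l)$, and expand $s$ in base $2^b$. ∎

Put $\varrho=P_*^{-2}/12$, and let $\Omega^{(k)}$ be the set of points at distance at least $k\varrho$ from the complement of $\Omega$. Using a fixed mollifier scaled to radius $\varrho$, let $\Xi_i$ and $\Xi$ be the mollified indicators of $\Omega_i\cap\Omega^{(2)}$ and of $\Omega^{(4)}$. Define $\alpha(v)\in[-2,2]^{b+2}$ by
$$\alpha_1=\sum_i\Xi_i\,a(s_i),\qquad\alpha_2=\Xi,\qquad\alpha_3=h-\tilde h-W(\alpha_1).$$
For large $\Lambda$, the derivatives of $\alpha$ up to order $q$ are bounded by $A:=P_*^{2q+1}$.

Our problem has variables $x=(v,a,w)$, where $a=(a_1,a_2,a_3)\in\mathbb R^b\times\mathbb R\times\mathbb R$. It is posed on the box
$$\mathcal B=\mathcal V\times[-3,3]^{b+2}\times[0,1].$$
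With $\delta=A^{-3}$, set
$$f(x)=-W(a_1)-\tilde h(v)-\sigma(1-2a_2)\,a_3,\qquad c(x)=A^{-2}\big(\|a-\alpha(v)\|^2+w-\delta^2\big).\tag{4.2}$$
Thus $w$ is a slack variable for the inequality $\|a-\alpha(v)\|\le\delta$. Both functions and their derivatives up to order $q$ are bounded on $\mathcal B$ independently of $\Lambda$.

If $\Xi(v)>0$, then $v\in\Omega^{(3)}$, and $\alpha_3(v)=0$ by Lemma 4.1(b). If $\Xi(v)=0$, then $\sigma(1-2\alpha_2)=1$. In both cases,
$$f(v,\alpha(v),w)=-h(v).\tag{4.3}$$

**Lemma 4.3.** *Consider (4.2) on $\mathcal B$, with $\Lambda$ large. Then $\chi_{|c|}\ge A^{-9}$ wherever $c\ne0$. If $\epsilon_P,\epsilon_D<A^{-9}$ and $\epsilon_D\le\Lambda^{-p}/8$, then every $(\epsilon_P,\epsilon_D)$-solution has $v\in\mathcal E$.*

*Proof.* The step $s^-=(0,\alpha(v)-a,-w)$ stays in $\mathcal B$, has bounded length, and satisfies
$$\langle\nabla c,s^-\rangle=-A^{-2}\big(2\|a-\alpha\|^2+w\big).\tag{4.4}$$
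If $c>0$, this is at most $-A^{-8}$. If $c<0$, the step $s^+=(0,0,\frac12)$ stays in $\mathcal B$, and $\langle\nabla c,s^+\rangle=A^{-2}/2$. This proves the first claim and excludes (1.3).

Now suppose that (1.2) holds. Then
$$\tfrac34\delta^2\le\|a-\alpha\|^2+w\le\tfrac54\delta^2.$$
We first bound the multiplier. If $y<0$, testing (1.2) with $s^+$ gives $|y|\le1/2$. If $y\ge0$, testing it with $s^-$ and using (4.4) gives
$$\tfrac34A^{-8}y-2\delta\|\nabla_af\|\le\epsilon_D(1+y).$$
In both cases,
$$|y|\le\tfrac12+4A^5\|\nabla_af\|.\tag{4.5}$$
Suppose that $v\notin\mathcal E$, and put $e=\nabla h(v)/\|\nabla h(v)\|$.

*Case 1: $v\notin\Omega^{(6)}$.* Either $v\notin\Omega$, or $v$ is within $6\varrho$ of a boundary point of a chamber. Such a boundary point lies in $2\mathcal V\setminus(\Omega\cup\mathcal E)$. Parts (a) and (c) of Lemma 4.1 therefore give
$$\|\nabla h(v)\|\ge P_*^{-1}-6\varrho P_*\ge1/(2A).$$
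By Lemma 4.1(d), the step $s=(e,\nabla\alpha(v)e,0)/(4A)$ stays in $\mathcal B$. It has length at most $1$, and $\langle\nabla c,s\rangle=0$. Differentiating (4.3) and using $\|a-\alpha\|\le2\delta$, we obtain
$$\chi_{f+yc}(x)\ge-\langle\nabla f,s\rangle\ge\frac{\|\nabla h(v)\|}{4A}-C\delta\ge\frac1{9A^2}.$$
But (4.5) gives $\epsilon_D\|(y,1)\|\le CA^{-4}$, which contradicts (1.2).

*Case 2: $v\in\Omega_i\cap\Omega^{(6)}$.* Near $v$, the map $\alpha$ is constant and equals $(a(s_i),1,0)$. Hence $\nabla_vc=0$, and the last term of $f$ vanishes near $x$. Lemma 4.2 gives $\|\nabla_af\|\le C\delta^2=CA^{-6}$, so $|y|\le1$ by (4.5). Moreover, $\nabla_vf=-\nabla\tilde h=-\nabla h$. The step $(e/2,0,0)$ now gives
$$\chi_{f+yc}(x)\ge\tfrac12\|\nabla h(v)\|\ge\tfrac14\Lambda^{-p}\ge2\epsilon_D>\epsilon_D\|(y,1)\|,$$
again a contradiction. ∎

We can now prove the main result.

**Theorem 4.4.** *For every $p\ge1$ and $\omega\in(0,1]$ there are $n_0$ and $\kappa_{\rm low},\epsilon_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon_D\le\epsilon_0$ and $0\le\epsilon_P\le\epsilon_D^\omega$. For every randomized algorithm making at most*
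$$\kappa_{\rm low}\,\epsilon_D^{-(p+1)/p}$$
*evaluations, there is a problem satisfying AS1, with $m=1$, on which the algorithm returns an $(\epsilon_P,\epsilon_D)$-solution with probability at most $1/5$.*

*This remains true if the algorithm is given a feasible point, may evaluate outside $\mathcal F$, and is promised that $\chi_{|c|}\ge\epsilon_D^\omega$ at every point of $\mathcal F$ with $c\ne0$.*

*Proof.* Let $n_0=q+d+b+4$. Map $\mathcal B$ affinely onto $[0,1]^{n_0}$, and multiply $f$ and $c$ by one small constant so that AS1 holds. This changes $|c|$ and the criticality measures by at most a fixed factor $C_0\ge1$. For $n>n_0$, add variables on which neither function depends.

Take $\Lambda=(8C_0\epsilon_D)^{-1/p}$. Since $\kappa_1$ depends only on $p$, we may choose $\eta$ at the outset so that $10(2q+1)\kappa_1\eta\le\omega$. Then $C_0\epsilon_D^\omega<A^{-9}$ for small $\epsilon_D$. Lemma 4.3 gives the promised bound on $\chi_{|c|}$, and shows that a query at the $v$-component of any solution opens the top block.

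At $\bar v=(-1,\dots,-1)$ we have $G=B$, $\tilde h=0$ and $\bar v\notin\Omega$. Thus $(\bar v,\alpha(\bar v),\delta^2)$ is a feasible point common to all instances, and supplying it reveals nothing.

One evaluation of (4.2) can be simulated with two queries to the top block. The first, at $v$, gives the derivatives of $h$ and reports any key within $4\ell$ of $u$. If no key $z_i$ with $i<K$ is reported, then $\tilde h$, $\Xi$ and all $\Xi_i$ vanish near $v$. Otherwise, make a second query with $\tau$ replaced by $8i$. Its answer gives the derivatives of $G_i$, and hence those of $\tilde h$. It also gives $e_i$ if $\|u-e_i\|\le4\ell'$. Since $6\varrho\Lambda\le\ell'$, this determines $\Omega$ within distance $6\varrho$ of $v$, and therefore determines $\Xi$ and all $\Xi_i$ near $v$.

An algorithm that makes $k$ evaluations and returns a solution thus opens the top block within $2k+1$ queries. Recall that
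$$N\ge\frac{\Lambda^q}{2T_0}=\frac{(8C_0\epsilon_D)^{-q/p}}{2T_0}.$$
For sufficiently small $\kappa_{\rm low}$ and $\epsilon_0$, we have $2k+1\le N/2$. By Lemma 3.4, the success probability averaged over the finitely many instances is at most $1/5$. It is therefore at most $1/5$ on one of them. ∎

**Corollary 4.5.** *Fix $p\ge1$, $\omega\in(0,1]$, $n\ge n_0$ and $m\ge1$, and let $\epsilon_D^{(p+1)/p}\le\epsilon_P\le\epsilon_D^\omega$. Under AS1, the optimal evaluation complexity of finding an $(\epsilon_P,\epsilon_D)$-solution is $\Theta(\epsilon_D^{-(p+1)/p})$ as $\epsilon_D\to0$. This holds for deterministic methods and for randomized methods with success probability at least $1/2$. For $m=0$ on the same cube, the exponent is strictly smaller.*

*Proof.* Combine Theorems 2.2 and 4.4, noting that $n_0>pq$. For $m>1$, add $m-1$ new variables and constrain each to equal $1/2$. Under (1.2) their multipliers are $O(\epsilon_D\|(y,1)\|)$, so (1.2) holds for the original problem with tolerance $2\epsilon_D$. Outcome (1.3) remains impossible, because the new constraints involve separate variables and are uniformly regular. A constant rescaling restores AS1. ∎

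## 5. Conclusions and perspectives

Boundedness affects the two problems studied by Cartis, Gould, and Toint (2015) differently. In the range of tolerances considered here, a fixed box allows an exponent below $3/2$ for nonlinear least-squares. For the general problem it does not, once the dimension is large enough, even with only one nonlinear constraint. With their choice $\epsilon_D=\epsilon_P^{2/3}$, and under AS1, the bound $O(\epsilon_P^{-3/2})$ can be improved to $O(\epsilon_P^{-1})$ and no further.

The loss of regularity needed for this effect is mild. A constant lower bound on $\chi_{\|c\|}$ at infeasible points restores the smaller exponent (2.2). A lower bound of $\epsilon_D^\omega$ does not, however small $\omega$ is, provided that $n\ge n_0(p,\omega)$.

Two limitations remain. Our $n_0$ is large, and we have not determined the least dimension in which Theorem 4.4 holds. For $\epsilon_P<\epsilon_D^{(p+1)/p}$ the lower bound still applies, but we do not claim that it is attained.
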